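\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\MM}{\mathbb M}
\newcommand{\X}{\mathbb X}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{f_{\rm hom}}
\newcommand{\Fh}{F_{\rm hom}}
\newcommand{\sE}{\mathsf E}
\newcommand{\se}{\mathsf e}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Reiterated homogenization of convex integral functionals with
oscillating growth: a sharp threshold depending on the number of scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

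\begin{abstract}
Reiterated periodic homogenization is proved for convex, vectorial integral
functionals whose growth oscillates on $n$ separated scales. No $\triangle_2$
condition is required, only a balance between the growth and its modulus of
continuity. In contrast with the case of one scale, such a balance cannot be
dispensed with. For double phase growth $|\xi|^p+a(y_1,\dots,y_n)|\xi|^q$ in
dimension $N$, with $n\ge2$ and $1<p<N$, homogenization holds for every
reflection symmetric $a\in C^{0,\alpha}$ if and only if $q\le p+\alpha/n$.
Beyond this threshold the minimum values may have no limit, even for the scales
$\eps,\eps^2,\dots,\eps^n$ and when none of the oscillating functionals has a
Lavrentiev gap.
\end{abstract}

\noindent{\it Keywords: Convex integrand, reiterated homogenization,
Musielak--Orlicz growth, double phase functional, Lavrentiev phenomenon.}\\
{\bf 35B27, 46E30, 49J45}

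\section{Introduction}

Two-scale convergence \cite{Ng,Al} and its version for several scales
\cite{AB} were designed for problems posed in classical Sobolev spaces. Fotso
Tachago, Nnang and Zappale \cite[Theorem 1.1]{FNZ} carried the method over to
functionals $\int_\Omega f(x/\eps,x/\eps^2,Dv)\,dx$ with $f$ strictly convex and
\[
c_1B(|\xi|)\le f(y,z,\xi)\le c_2(1+B(|\xi|)),
\]
where the N-function $B$ and its conjugate satisfy the $\triangle_2$ condition.
They proved that the gradients of the minimizers converge, in the weak
reiterated two-scale sense, to the solution of a limit problem. Related results
on $\Gamma$-convergence, second derivatives and monotone operators are in
\cite{FGNZ,FNZ2}. In this setting the coefficients oscillate, but the growth is
the same at every point.

Our purpose is to let the growth oscillate as well. For one scale this is well
understood, see \cite{JKO,ZP,DG,RS,APS}. For instance, by \cite{RS} the energy
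$\int|Dv|^p+a(x/\eps)|Dv|^q\,dx$ homogenizes for all $1<p<q$ and all bounded
measurable periodic $a\ge0$. We show that this is false as soon as there are two
scales, and we give a condition which restores homogenization.

Let $\Omega\subset\R^N$ be a bounded Lipschitz open set, $Y=\R^N/\Z^N$ and
$\MM=\R^{m\times N}$. Let $\eps_1,\dots,\eps_n$ be positive functions of $\eps$
such that $\eps_1\to0$ and $\eps_{i+1}/\eps_i\to0$ as $\eps\to0$, and put
$y_\eps(x)=(x/\eps_1,\dots,x/\eps_n)\in Y^n$. Given a Lipschitz map
$\phi:\R^N\to\R^m$ and $\ell\in L^\infty(\Omega;\R^m)$, we study
\begin{equation}\label{P}
I_\eps=\min\Big\{F_\eps(v)-\int_\Omega\ell\cdot v\,dx:\ v\in\X\Big\},\qquad
F_\eps(v)=\int_\Omega f(y_\eps(x),Dv)\,dx,
\end{equation}
where $\X=\phi+W^{1,1}_0(\Omega;\R^m)$. The integrand
$f:Y^n\times\MM\to[0,\infty)$ is subject to four hypotheses.

\begin{itemize}
\item[$(H_1)$] For every $\eta>0$ there is a compact $K\subset Y$ with
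$|Y\setminus K|<\eta$ such that the restriction of $f$ to $K^n\times\MM$ is
continuous.
\item[$(H_2)$] $f(y,\cdot)$ is convex for every $y=(y_1,\dots,y_n)\in Y^n$.
\item[$(H_3)$] There are $c_1,c_2>0$ such that
\[
c_1M(y,|\xi|)\le f(y,\xi)\le c_2(1+M(y,|\xi|)).
\]
Here $M$ is continuous on $Y^n\times[0,\infty)$, $M(y,\cdot)$ is convex,
$M(y,0)=0$, and $M(y,t)\ge B(t)$ for some N-function $B$.
\item[$(H_4)$] There are $\theta\in(0,1]$ and a sequence of radii
$r=(r_1,\dots,r_n)\in(0,\frac12)^n$, tending to $0$, such that
\begin{equation}\label{bal}
M(y,\theta t)\le M(y',t)+1\quad\text{whenever }|y_i-y_i'|\le r_i,\ 1\le i\le n,
\end{equation}
for all $t\ge0$ in one of the following ranges, the same one for the whole
sequence:
\begin{itemize}
\item[(i)] $M(y',t)\le(r_1\cdots r_n)^{-N}$;
\item[(ii)] $t\le(r_1\cdots r_n)^{-1}$, provided that $M$ is \emph{symmetric},
that is, even in each single coordinate of $y_2,\dots,y_n$;
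\item[(iii)] $t\le\lambda_n$, where $\lambda_1=1/r_1$,
$\lambda_i=\Theta(\lambda_{i-1})/r_i$ and $\Theta(t)=B^{-1}(\max_yM(y,t))$.
\end{itemize}
\end{itemize}

Hypothesis $(H_1)$ is the admissibility used by Barchiesi \cite{Ba} under
$p$-growth. By the Scorza-Dragoni theorem it holds if $f$ is measurable in one of
the $y_i$ and continuous in the remaining variables. Hypothesis $(H_4)$ is
automatic when $M=B$, whatever the N-function $B$. It concerns only $M$, so that
$f$ need be neither continuous nor symmetric. For $n=1$ it reduces to the
balance conditions used to prove density of smooth functions, see
\cite{Zh,ELM,HH,BGS}.

To describe the limit, let $W^{1,1}_\#(Y;\R^m)$ be the space of periodic Sobolev
maps with zero mean, write $D_i=D_{y_i}$, and set
\[
\mathbb F=\X\times\prod_{i=1}^nL^1\big(\Omega\times Y^{i-1};W^{1,1}_\#(Y;\R^m)\big).
\]
For $v=(v_0,\dots,v_n)\in\mathbb F$ let
\[
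\mathbb Dv=Dv_0+\sum_{i=1}^nD_iv_i,\qquad
F(v)=\iint_{\Omega\times Y^n}f(y,\mathbb Dv)\,dx\,dy .
\]
Finally, let $\G_n$ be the space of fields $\sum_{i=1}^nD_iw_i$ with
$w_i\in L^1(Y^{i-1};W^{1,1}_\#(Y;\R^m))$, and define
\begin{equation}\label{fhom}
\fh(\xi)=\inf_{v\in\G_n}\int_{Y^n}f(y,\xi+v)\,dy,\qquad
\Fh(v_0)=\int_\Omega\fh(Dv_0)\,dx .
\end{equation}

\begin{theorem}\label{main}
Assume $(H_1)$--$(H_4)$. Then, as $\eps\to0$:
\begin{itemize}
\item[(a)] $F_\eps$ $\Gamma$-converges to $\Fh$ on $\X$ for the $L^1$ topology,
with recovery sequences in $\phi+C_c^\infty(\Omega;\R^m)$.
\item[(b)] $I_\eps$ converges to
\begin{equation}\label{MP}
\min\Big\{F(v)-\int_\Omega\ell\cdot v_0\,dx:\ v\in\mathbb F\Big\}.
\end{equation}
If $u_\eps$ solves \eqref{P} up to an error $o(1)$ in the energy, then, along a
subsequence, $u_\eps\rightharpoonup u_0$ in $W^{1,1}$ and
$Du_\eps\rightharpoonup\mathbb Du$ weakly reiteratively, where
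$u=(u_0,\dots,u_n)$ solves \eqref{MP}.
\item[(c)] If $f(y,\cdot)$ is strictly convex for a.e.\ $y$, then $u$ is unique
and the whole sequence converges. The convergence is strong, in the sense that
\begin{equation}\label{strong}
\int_\Omega g(x,y_\eps(x),Du_\eps)\,dx\to
\iint_{\Omega\times Y^n}g(x,y,\mathbb Du)\,dx\,dy
\end{equation}
for all $g\in C(\overline\Omega\times Y^n\times\MM)$ with
$|g(x,y,\xi)|\le C(1+M(y,|\xi|))$.
\end{itemize}
\end{theorem}

The case $M=B$, $n=2$ contains \cite[Theorem 1.1]{FNZ}, see
Remark~\ref{source}. Our second result shows that $(H_4)$ captures the true
obstruction. Consider
\begin{equation}\label{dp}
M(y,t)=t^p+a(y)t^q,\qquad a\ge0,\qquad
|a(y)-a(y')|\le C\sum_{i=1}^n|y_i-y_i'|^{\alpha_i},
\end{equation}
with $1<p<q$ and $\alpha_i\in(0,1]$, and put
\[
\beta=\Big(\frac1{\alpha_1}+\dots+\frac1{\alpha_n}\Big)^{-1}.
\]

\begin{theorem}\label{sharp}
{\rm(a)} The function \eqref{dp} satisfies $(H_4)$ in each of the cases
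\begin{gather*}
\text{\rm(i) }\ \frac qp\le1+\frac\beta N,\qquad
\text{\rm(ii) }\ q\le p+\beta\text{ and $a$ is symmetric},\\
\text{\rm(iii) }\ (q-p)\sum_{i=1}^n\frac{(q/p)^{n-i}}{\alpha_i}\le1 .
\end{gather*}
{\rm(b)} Let $n\ge2$, $1<p<N$ and $q>p+\beta$. There are a symmetric $a$ as in
\eqref{dp}, an odd integer $L>1$ and $c,C>0$ with the following property. For
$m=1$, $f(y,\xi)=M(y,|\xi|)$, $\eps_i=\eps^i$, $\ell=0$ and every linear datum
$\phi(x)=\xi\cdot x$,
\begin{equation}\label{two}
\liminf_{k\to\infty}I_{1/(2k)}\ge c|\Omega||\xi|^q,\qquad
\limsup_{k\to\infty}I_{L^{-k}}\le C|\Omega||\xi|^p .
\end{equation}
Hence, for large $|\xi|$, the values $I_\eps$ have no limit and the functionals
$F_\eps$ have no $\Gamma$-limit.
\end{theorem}

Suppose that all the $\alpha_i$ equal $\alpha$, that $n\ge2$ and that $p<N$. For
symmetric coefficients the exact range is then $q\le p+\alpha/n$. By \cite{BGS},
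each $F_\eps$ is free of the Lavrentiev phenomenon in the larger range
$q\le p+\alpha$. Thus the obstruction is created by the interaction of the
scales.

Without symmetry, case (iii) reads $(q/p)^n\le1+\alpha/p$, and this holds if
$q-p\le(\log2)\alpha/n$. So the threshold for $q-p$ lies between
$(\log2)\alpha/n$ and $\alpha/n$. Moreover, letting $p\uparrow N$ in (b), we see
that the bound $1+\beta/N$ in (i) cannot be replaced by a larger number
independent of $p$. We do not determine the exact threshold for a fixed $p$
without symmetry, nor for $p\ge N$.

Some ingredients are borrowed. The use of duality to study the Lavrentiev gap
goes back to Zhikov \cite{Zh,JKO}, and truncation before mollification is the
idea of \cite{BGS}. The elementary cell in Theorem~\ref{sharp}(b), with stiff
regions touching along a Cantor set, is modelled on the examples of Balci,
Diening and Surnachev \cite{BDS}. The new points are the replacement of the
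correctors one scale after another (Lemma~\ref{replace}), and the analysis of
$n$ superposed fractal structures (Lemmas~\ref{even} and~\ref{odd}).

Section~\ref{prelim} collects notation and compactness results.
Section~\ref{hom} excludes the Lavrentiev gap in \eqref{fhom} and proves the two
theorems. The proof of an approximation result is given in the Appendix.

\section{Notation and Preliminaries}\label{prelim}

Functions on $Y$ are identified with periodic functions on $\R^N$, and
coordinates of points of $\R^N$ carry upper indices. The parameter $\eps$ runs
through an arbitrary sequence tending to $0$. The letters $c,C$ denote positive
constants which may change from line to line. We fix a smooth probability
density $\rho$ supported in the unit ball and put
$\rho_s=s^{-N}\rho(\cdot/s)$. Convolution in $y_i$ is denoted by $*_i$.

\subsection{Modular inequalities}

An N-function is a convex $B:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$,
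such that $B(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. We need two
elementary inequalities.

\begin{lemma}\label{elem}
{\rm(i)} Let $\Phi\ge0$, $\Phi(0)=0$, and let $\Phi(t)/t$ be nondecreasing. For a
probability measure $\mu$ and an integrable $s\ge0$ we have
$\Phi(\frac12\int s\,d\mu)\le\int\Phi(s)\,d\mu$.

{\rm(ii)} For $w\in W^{1,1}_\#(Y)$ and $\zeta\in\R^N$ we have
$\int_YB(|w|/\sqrt N)\le\int_YB(|\zeta+Dw|)$.
\end{lemma}

\begin{proof}
(i) Let $t=\frac12\int s\,d\mu>0$. Then $\int_{\{s\ge t\}}s\,d\mu\ge t$, and
$\Phi(s)\ge s\Phi(t)/t$ on $\{s\ge t\}$.

(ii) We have
$|w(y)|\le\frac{\sqrt N}2\int_0^1\int_{(-1/2,1/2)^N}|Dw(y+sz)|\,dz\,ds$. Hence, by
Jensen's inequality,
\[
\int_YB(|w|/\sqrt N)\le\int_YB(|Dw|/2)\le\frac12\int_YB(|\zeta+Dw|)+\frac12B(|\zeta|),
\]
and also $B(|\zeta|)\le\int_YB(|\zeta+Dw|)$.
\end{proof}

Given radii $r$ and $0\le i\le n$, set
\[
M_i(y,t)=\min\{M(y',t):\ |y_l'-y_l|\le r_l\text{ for }l\le i,\ \
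y_l'=y_l\text{ for }l>i\}.
\]
These functions are continuous, $B\le M_i\le M_0=M$, and $M_i(y,t)/t$ is
nondecreasing in $t$. They are symmetric if $M$ is. Lemma~\ref{elem}(i), with
$\Phi=M_i(y,\cdot)$, gives for every integrable field $V$
\begin{equation}\label{moll}
M_i\big(y,\tfrac12|\rho_{r_i}*_iV|(y)\big)\le
\big(\rho_{r_i}*_iM_{i-1}(\cdot,|V|)\big)(y).
\end{equation}

The next statement is of a known type, see \cite[Chapter X]{ET} and the appendix
of \cite{RS}. A proof is included in the Appendix.

\begin{proposition}\label{approx}
Let $G:\MM\to[0,\infty)$ be convex, with $G(P\xi)\le C(1+G(\xi))$ for all $\xi$
and all diagonal $m\times m$ matrices $P$ with entries in $\{0,1\}$. For every
$u\in\X$ there are $u_k\in\phi+C_c^\infty(\Omega;\R^m)$ such that $u_k\to u$ in
$L^1$ and $\limsup_k\int_\Omega G(Du_k)\le\int_\Omega G(Du)$.
\end{proposition}

\subsection{Reiterated gradients}

Let $E_i$ be the average with respect to $y_{i+1},\dots,y_n$, so that $E_n$ is
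the identity. If $v=\sum D_iw_i\in\G_n$, then $D_iw_i=(E_i-E_{i-1})v$. By
Poincar\'e's inequality, $\G_n$ is therefore closed in $L^1$, and the same is true
in the presence of a parameter $x\in\Omega$. The normalization of the means of
the $w_i$ plays no role in the definition of $\G_n$.

Let $\G_n^\infty$ be the subspace given by smooth $w_i$, and let $\G_0=\{0\}$.
Mollification in one variable preserves $\G_n$, and mollification in all the
variables maps $\G_n$ into $\G_n^\infty$. In particular, an integrable field
which annihilates $\G_n^\infty$ annihilates every bounded element of $\G_n$.

The function $\fh$ is finite and convex. If $P$ is as in
Proposition~\ref{approx}, then $P\G_n\subset\G_n$, and $(H_3)$ gives
$\fh(P\xi)\le c_2(1+\fh(\xi)/c_1)$. So that proposition applies to $G=\fh$.

\subsection{Reiterated convergence without reflexivity}

We use multiscale Young measures, as in \cite{Ba}.

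\begin{definition}
A sequence $V_\eps\in L^1(\Omega;\MM)$ converges \emph{weakly reiteratively} to
$V\in L^1(\Omega\times Y^n;\MM)$ if
$\int_\Omega V_\eps\,\psi(x,y_\eps(x))\,dx\to\iint V\psi\,dx\,dy$ for all
$\psi\in C(\overline\Omega\times Y^n)$.

A function $g:\Omega\times Y^n\times\MM\to\R$ is \emph{admissible} if, for every
$\eta>0$, its restriction to some set $K_0\times K^n\times\MM$ is continuous,
where $K_0\subset\Omega$ and $K\subset Y$ are compact and
$|\Omega\setminus K_0|,|Y\setminus K|<\eta$.
\end{definition}

\begin{lemma}\label{young}
Let $(V_\eps)$ be bounded in $L^1(\Omega;\MM)$. There are a subsequence and a
measurable family of probability measures $\nu_{x,y}$ on $\MM$ such that
\begin{equation}\label{ym}
\lim_{\eps\to0}\int_\Omega g(x,y_\eps(x),V_\eps)\,dx=
\iint_{\Omega\times Y^n}\int_\MM g(x,y,\xi)\,d\nu_{x,y}(\xi)\,dx\,dy
\end{equation}
for every bounded admissible $g$. For every admissible $g\ge0$, the lower limit
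of the left-hand integrals is at least the right-hand side.
\end{lemma}

\begin{proof}
The images of the Lebesgue measure on $\Omega$ under
$x\mapsto(x,y_\eps(x),V_\eps(x))$ are tight on
$\overline\Omega\times Y^n\times\MM$, so a subsequence converges narrowly. Let
$k\in(\Z^N)^n\setminus\{0\}$ have last nonzero entry $k_i$. Then
\begin{equation}\label{freq}
\eps_i\sum_{l}k_l/\eps_l\to k_i .
\end{equation}
By the Riemann--Lebesgue lemma, $e^{2\pi\mathrm ik\cdot y_\eps}$ tends weakly$*$
to $0$. Hence the $(x,y)$-marginal of the limit is $dx\,dy$, and disintegration
gives \eqref{ym} for bounded continuous $g$.

A bounded admissible $g$ agrees on $K_0\times K^n\times\MM$ with a continuous
function having the same bound, by Tietze's theorem. For each $i$ the measure of
$\{x\in\Omega:x/\eps_i\notin K\}$ tends to $|\Omega||Y\setminus K|$. So this
replacement changes the two sides of \eqref{ym} by at most $C\eta$ in the limit,
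and we let $\eta\to0$. For $g\ge0$, use $\min\{g,R\}$ and let $R\to\infty$.
\end{proof}

\begin{proposition}\label{compact}
Assume $(H_1)$--$(H_3)$, and let $u_\eps\in\X$ satisfy
$\sup_\eps F_\eps(u_\eps)<\infty$. There are a subsequence and $u\in\mathbb F$
such that $u_\eps\to u_0$ weakly in $W^{1,1}$ and strongly in $L^1$, and
$Du_\eps\rightharpoonup\mathbb Du$ weakly reiteratively. The measures
$\nu_{x,y}$ associated with $(Du_\eps)$ have barycentre $\mathbb Du(x,y)$, and
\begin{equation}\label{liminf}
\liminf_{\eps\to0}F_\eps(u_\eps)\ge\iiint f\,d\nu_{x,y}\,dx\,dy\ge F(u)\ge\Fh(u_0).
\end{equation}
\end{proposition}

\begin{proof}
The gradients are equi-integrable because $B$ is superlinear. This gives
$u_0\in\X$. It also allows $g=\xi\,\psi(x,y)$ in \eqref{ym}, so $Du_\eps$
converges weakly reiteratively to the barycentre $V(x,y)$ of $\nu_{x,y}$.

Let $\widehat V_k(x)$ be the Fourier coefficients of $V(x,\cdot)$. Then
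$\widehat V_0=Du_0$. For $k\ne0$ with last nonzero entry $k_i$, and
$\varphi\in C_c^\infty(\Omega)$, insert
$\psi=\eps_i\varphi\,e^{-2\pi\mathrm ik\cdot y_\eps}$ in the identity
\[
\int_\Omega(\partial_ju_\eps\,\partial_l\psi-\partial_lu_\eps\,\partial_j\psi)\,dx=0 .
\]
In the limit, \eqref{freq} shows that each row of $\widehat V_k(x)$ is a multiple
of $k_i$. So $\widehat V_k(x)e^{2\pi\mathrm ik\cdot y}$ is the $y_i$-gradient of a
function of $(x,y_1,\dots,y_i)$. The Fej\'er means of $V-Du_0$ are thus of the
form $\sum D_iv_i$, and they converge in $L^1(\Omega\times Y^n)$. By closedness,
$V=\mathbb Du$ for some $u\in\mathbb F$. The inequalities \eqref{liminf} follow,
in order, from Lemma~\ref{young}, Jensen's inequality and \eqref{fhom}.
\end{proof}

\section{Homogenization of convex energies with oscillating growth}\label{hom}

To match \eqref{liminf} with an upper bound, we must show that smooth fields
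suffice in \eqref{fhom}. Up to the end of the proof of Theorem~\ref{main} we
assume $(H_1)$--$(H_4)$.

In case (ii) of $(H_4)$ we define the $\lambda_i$ as in (iii), but with
$\Theta(t)=t$. Then in both cases $\Theta(t)\ge t$, and \eqref{bal} holds for
$t\le\lambda_n$. We write $z=(y_2,\dots,y_n)$ and regard $\G_{n-1}$ as a space of
functions of $z$. The first lemma replaces a field by a bounded one. The two
fields need not be close: only the direction of the mean is preserved.

\begin{lemma}\label{replace}
Let $m=1$, and assume case {\rm(ii)} or {\rm(iii)} of $(H_4)$. There are
$c_*,C>0$, depending only on $N$, $n$ and $\rho$, with the following property.
Let $r$ be as in $(H_4)$, $y_1\in Y$, $|\zeta|\le\lambda_1$ and
$W\in\zeta+\G_{n-1}$. Then there is a bounded
$\widetilde W\in c_*\zeta+\G_{n-1}$ such that
\[
\int M(y_1,z,\theta|\widetilde W|)\,dz\le1+C\int M_1(y_1,z,|W|)\,dz .
\]
\end{lemma}

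\begin{proof}
All integrals are taken in $z$, and the argument $(y_1,z)$ of $M_i$ is omitted.
We modify the field for $i=2,\dots,n$ in turn. Before step $i$ it has the form
\[
W=\zeta'+\sum_{l\ge i}D_lw_l,\qquad\zeta'=E_{i-1}W,\qquad|\zeta'|\le\lambda_{i-1},
\]
where $w_i$ has zero mean in $y_i$. We claim that there is
$W'=\zeta'+\sum_{l\ge i}D_lw_l'$ with
\begin{equation}\label{claim}
|w_i'|\le K:=\sqrt N\,\Theta(\lambda_{i-1}),\qquad
\int M_{i-1}(|W'|/N)\le(N+1)\int M_{i-1}(|W|).
\end{equation}
Note that multiplication by a bounded function of $y_2,\dots,y_i$ commutes with
$D_l$ for $l>i$.

\emph{Case} (iii). Take $W'=\zeta'+\mathbf 1_{\{|w_i|<K\}}(W-\zeta')$, so that
$w_i'$ is the truncation of $w_i$ at $\pm K$. On $\{|w_i|\ge K\}$,
\[
M_{i-1}(|W'|)\le\max_yM(y,\lambda_{i-1})=B(K/\sqrt N)\le B(|w_i|/\sqrt N).
\]
By Lemma~\ref{elem}(ii) and Jensen's inequality,
\[
\int B(|w_i|/\sqrt N)\le\int B(|E_iW|)\le\int B(|W|)\le\int M_{i-1}(|W|),
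\]
and \eqref{claim} follows.

\emph{Case} (ii). Let $R_j$ be the reflection of the $j$-th coordinate of $\R^N$.
Let it act on $z$ by reflecting $y_i,\dots,y_n$ simultaneously. With
$w_{l,j}=\frac12(w_l-w_l\circ R_j)$ we have
\[
W_j:=\tfrac12\big(W-R_j(W\circ R_j)\big)=\zeta'^{\,j}e_j+\sum_{l\ge i}D_lw_{l,j}.
\]
The function $w_{i,j}$ is periodic and odd in $y_i^j$, so its traces on
$y_i^j=\pm\frac12$ vanish. On the strip $|y_i^j|<\frac12$, truncate
$U=\zeta'^{\,j}y_i^j+w_{i,j}$ at $\pm\frac12|\zeta'^{\,j}|$. This does not change
the traces. Hence the truncated function is $\zeta'^{\,j}y_i^j+w_{i,j}'$, where
$|w_{i,j}'|\le|\zeta'^{\,j}|$ and $w'_{i,j}$ extends to a periodic Sobolev
function of $y_i$. Let $S_j$ be the periodic extension of
$\{|U|<\frac12|\zeta'^{\,j}|\}$. Then
\[
\mathbf 1_{S_j}W_j=\zeta'^{\,j}e_j+D_iw_{i,j}'+\sum_{l>i}D_l(\mathbf 1_{S_j}w_{l,j}).
\]
Take $W'=\sum_{j=1}^N\mathbf 1_{S_j}W_j$. Then
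$|w_i'|\le\sum_j|\zeta'^{\,j}|\le K$, and
\[
|W'|/N\le\max\{|W|,|W\circ R_1|,\dots,|W\circ R_N|\}.
\]
Since $M_{i-1}$ is symmetric, \eqref{claim} follows.

In both cases, step $i$ ends by passing to $W''=c\,\rho_{r_i}*_iW'$, with
$c\le1/(2N)$. By \eqref{moll} and \eqref{claim},
\[
\int M_i(|W''|)\le(N+1)\int M_{i-1}(|W|),\qquad
|E_iW''|\le c\Big(\lambda_{i-1}+\frac{K\|D\rho\|_{L^1}}{r_i}\Big)\le\lambda_i,
\]
if $c=c(N,\rho)$ is small enough. After step $n$ we have a field
$\widetilde W\in c^{n-1}\zeta+\G_{n-1}$ with $|\widetilde W|\le\lambda_n$, and
$\int M_n(|\widetilde W|)$ is at most $(N+1)^{n-1}$ times the initial value of
$\int M_1(|W|)$. If $n=1$ no step is needed. Finally \eqref{bal} gives
$M(\theta|\widetilde W|)\le M_n(|\widetilde W|)+1$.
\end{proof}

\begin{proposition}\label{orth}
Let $\sigma\in L^1(Y^n;\MM)$ annihilate $\G_n^\infty$. Suppose that for some
$b\in L^1(Y^n)$
\begin{equation}\label{dual}
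t|\sigma(y)|\le M(y,t)+b(y)\qquad\text{for a.e.\ $y$ and all }t\ge0 .
\end{equation}
Then $\int\sigma\cdot V=\int\sigma\cdot\xi$ for every $\xi\in\MM$ and every
$V\in\xi+\G_n$ with $\int M(y,|V|)<\infty$.
\end{proposition}

\begin{proof}
By \eqref{dual}, $|\sigma||V|$ is integrable. Arguing row by row, we may take
$m=1$. We may also multiply $V$ and $\xi$ by a small positive constant. We write
$\mathcal M=M(\cdot,|V|)$, and $r$ runs through the sequence in $(H_4)$.

\emph{Case} (i). Normalize so that $\|\rho\|_\infty^n\int\mathcal M\le1$. Let a
subscript $r$ denote convolution with $\prod_i\rho_{r_i}(y_i)$. By
Lemma~\ref{elem}(i),
\[
M_n(y,\tfrac12|V_r|)\le\mathcal M_r\le(r_1\cdots r_n)^{-N}.
\]
So \eqref{bal} and \eqref{dual} give
$\frac\theta2|\sigma||V_r|\le\mathcal M_r+1+b$. The right-hand side converges in
$L^1$, and $V_r\to V$ in measure. Since
$\int\sigma\cdot V_r=\int\sigma\cdot\xi$, Vitali's theorem gives the assertion.

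\emph{Cases} (ii) \emph{and} (iii). We use induction on $n$, the case $n=0$ being
trivial. Write $V=\xi+\sum D_iw_i$. By dominated convergence it suffices to treat
the fields $\xi+\mathbf 1_{\{|w_1|<K\}}(V-\xi)\in\xi+\G_n$. So we may assume that
$w_1$ is bounded, and then, after normalization, that
\[
\zeta_r:=\xi+\rho_{r_1}*Dw_1\quad\text{satisfies}\quad
|\zeta_r|\le1/r_1=\lambda_1\quad\text{for all }r.
\]

Test $\sigma$ with $\varphi(y_1)v(z)$, where $\varphi$ is smooth and $v$ belongs
to a countable, uniformly dense subset of $\G^\infty_{n-1}$. We find that
$\sigma(y_1,\cdot)$ annihilates $\G_{n-1}^\infty$ for a.e.\ $y_1$. Moreover
$M(y_1,\cdot)$ satisfies the same case of $(H_4)$ with radii $(r_2,\dots,r_n)$,
because the corresponding range of $t$ is smaller. With
$\bar\sigma=\int\sigma\,dz$, the induction hypothesis gives
\begin{equation}\label{slice}
\int\sigma\cdot V\,dz=\bar\sigma\cdot(\xi+Dw_1)\qquad\text{for a.e.\ }y_1 .
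\end{equation}

Apply Lemma~\ref{replace} to
$W=\frac12(\rho_{r_1}*_1V)(y_1,\cdot)\in\frac12\zeta_r(y_1)+\G_{n-1}$. Since
$\widetilde W$ is bounded,
$\int\sigma\cdot\widetilde W\,dz=\frac{c_*}2\bar\sigma\cdot\zeta_r$ for a.e.\
$y_1$. By \eqref{dual}, the lemma and \eqref{moll},
\[
\frac{c_*\theta}2|\bar\sigma\cdot\zeta_r|\le1+\int b\,dz+C\,\rho_{r_1}*\int\mathcal M\,dz
\qquad\text{for a.e.\ }y_1.
\]
This inequality no longer involves $\widetilde W$. It shows that the functions
$\bar\sigma\cdot\zeta_r$ are equi-integrable on $Y$. They converge in measure to
$\bar\sigma\cdot(\xi+Dw_1)$, and their integrals equal $\int\sigma\cdot\xi$
because $\zeta_r-\xi\in\G_n^\infty$. Vitali's theorem and \eqref{slice} finish
the proof.
\end{proof}

The preceding estimates lose constants inside $M$. Without the $\triangle_2$
condition these cannot be taken out, but duality makes them harmless.

\begin{corollary}\label{nogap}
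The infimum in \eqref{fhom} is unchanged if $\G_n$ is replaced by $\G_n^\infty$.
\end{corollary}

\begin{proof}
Put $\mathcal I(v)=\int f(y,\xi+v)\,dy$ and $f_0=\inf_{\G_n^\infty}\mathcal I\ge0$.
On $L^\infty(Y^n;\MM)$ the functional $\mathcal I$ is convex and locally bounded,
hence continuous. Separating its open epigraph from $\G_n^\infty\times\{f_0\}$,
we obtain $\Lambda\in(L^\infty)'$, vanishing on $\G_n^\infty$, with
\begin{equation}\label{HB}
f_0+\Lambda(v)\le\mathcal I(v)\qquad\text{for all }v\in L^\infty .
\end{equation}
If $|v|\le\mathbf 1_S$, testing with $\pm Rv$ gives
$R|\Lambda(v)|\le\mathcal I(0)+C_R|S|$ for every $R>0$. So $\Lambda(v)\to0$
uniformly as $|S|\to0$. By the Radon--Nikodym theorem,
$\Lambda(v)=\int\sigma\cdot v$ with $\sigma\in L^1$.

Take $v=t(y)\sigma/|\sigma|-\xi$ in \eqref{HB}, with $t\ge0$ bounded and
measurable, and $\sigma/|\sigma|=0$ where $\sigma=0$. We get
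$\int(t|\sigma|/c_2-M(y,t))\,dy\le C$, with $C$ independent of $t$. Maximizing
pointwise over increasing finite sets of rational values, we see that
$b(y)=\sup_{t\ge0}\,(t|\sigma(y)|/c_2-M(y,t))$ is integrable. So
Proposition~\ref{orth} applies to $\sigma/c_2$.

Now let $v\in\G_n$ and $\mathcal I(v)<\infty$. Then $\sigma\cdot v$ is integrable
and has integral zero. Apply \eqref{HB} to $v\mathbf 1_{\{|v|\le R\}}$ and let
$R\to\infty$. This gives $f_0\le\mathcal I(v)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Proof of {\rm(a)}]
The lower bound is \eqref{liminf}. For the upper bound, by
Proposition~\ref{approx} and a diagonal argument, it suffices to consider
$u\in\phi+C_c^\infty(\Omega;\R^m)$.

Let $\delta>0$. By Corollary~\ref{nogap}, for each $\xi$ there is
$v\in\G_n^\infty$ with $\int f(y,\xi+v)<\fh(\xi)+\delta$. By continuity the same
$v$ works in a neighbourhood of $\xi$. As $Du$ is bounded, there are a finite
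measurable partition $(\Omega_l)$ of $\Omega$ and fields $v_l\in\G_n^\infty$ such
that $v_l$ works for $\xi=Du(x)$ at a.e.\ $x\in\Omega_l$. Approximate
$\mathbf 1_{\Omega_l}$ almost everywhere by
$\varphi_l\in C_c^\infty(\Omega;[0,1])$. By dominated convergence we obtain
$v(x,y)=\sum_l\varphi_l(x)v_l(y)$ with
\[
\iint f(y,Du+v)\,dx\,dy\le\Fh(u)+2\delta|\Omega| .
\]
Here $v=\sum_iD_i\psi_i$, where $\psi_i(x,y_1,\dots,y_i)$ is smooth and compactly
supported in $x$. Set
\[
u_\eps(x)=u(x)+\sum_{i=1}^n\eps_i\psi_i(x,x/\eps_1,\dots,x/\eps_i).
\]
Then $u_\eps\in\phi+C_c^\infty$, and both $u_\eps-u$ and
$Du_\eps-Du-v(\cdot,y_\eps)$ tend to $0$ uniformly. By $(H_2)$ and $(H_3)$,
$f(y,\cdot)$ is Lipschitz on bounded sets, uniformly in $y$. By $(H_1)$ and
Lusin's theorem, the bounded function $f(y,Du(x)+v(x,y))$ is admissible. So
Lemma~\ref{young}, with $V_\eps=0$, gives $F_\eps(u_\eps)\to\iint f(y,Du+v)$. A
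diagonal argument in $\delta$ concludes.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
Comparison with $\phi$, Poincar\'e's inequality and the superlinearity of $B$
show that $F_\eps(u_\eps)$ is bounded. Every subsequence thus has a further
subsequence as in Proposition~\ref{compact}. Along it, by \eqref{liminf} and (a),
\begin{align*}
F(u)-\int\ell\cdot u_0&\le\liminf I_\eps\le\limsup I_\eps\\
&\le\inf_{v_0\in\X}\Big(\Fh(v_0)-\int\ell\cdot v_0\Big)
\le\inf_{v\in\mathbb F}\Big(F(v)-\int\ell\cdot v_0\Big).
\end{align*}
Hence equality holds throughout. This proves (b), and also
$F_\eps(u_\eps)\to F(u)$.
\end{proof}

\begin{proof}[Proof of {\rm(c)}]
Strict convexity determines $\mathbb Du$, and $\mathbb Du$ determines
$u\in\mathbb F$. Since $F_\eps(u_\eps)\to F(u)$, the first two inequalities in
\eqref{liminf} are equalities. Equality in Jensen's inequality forces
$\nu_{x,y}=\delta_{\mathbb Du(x,y)}$ almost everywhere. For $C$ large, the two
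functions $C(1+f)\pm g$ are nonnegative and admissible. Applying
Lemma~\ref{young} to both, and using $F_\eps(u_\eps)\to F(u)$ again, we obtain
\eqref{strong}. The limits do not depend on the subsequence.
\end{proof}

\begin{remark}\label{source}
The regularity of $\partial\Omega$ was used only in Proposition~\ref{approx}. If
$\phi$ is affine and $\ell=0$, then $\phi$ minimizes $\Fh$ by Jensen's inequality
and needs no approximation. In that case (b) and (c) hold in every bounded open
set.

The setting of \cite[Theorem 1.1]{FNZ} is $\phi=0$, $\ell=0$, $M=B$ and
$(\eps_1,\eps_2)=(\eps,\eps^2)$, after a harmless modification of $f$ for $y_1$ in
a null set. Since recovery sequences are smooth, minimizers over
$W^1_0L^B(\Omega)$ solve \eqref{P} up to $o(1)$. If $B\in\triangle_2$, we may
take $g=B(k|\xi-\Psi(x,y)|)$ in \eqref{strong}, for every $k>0$ and every
continuous $\Psi$. So the weak reiterated convergence in $L^B$ obtained there is
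in fact strong.
\end{remark}

\begin{remark}
Let $p>1$ be log-H\"older continuous on $Y^n$, and let $\Phi$ be convex with
$\Phi(0)=0$ and $\Phi(s)\ge s$. Then $M(y,t)=\Phi(t^{p(y)})$ satisfies
$(H_4)$(i), with all the $r_i$ equal. Indeed $t\le r_1^{-Nn}$ in that range, so
$t^{p(y)}\le Ct^{p(y')}$ if $t\ge1$, while $M(y,\theta t)\le1$ if $t\le1$ and
$\theta$ is small. Thus Theorem~\ref{main} covers the growths $t^{p(y)}$ and
$\exp(t^{p(y)})-1$ for any number of scales.
\end{remark}

\subsection{Proof of Theorem \ref{sharp}}

\begin{proof}[Proof of {\rm(a)}]
Take $r_i=h^{1/\alpha_i}$ with $h\to0$, so that $r_1\cdots r_n=h^{1/\beta}$. For
$y,y'$ as in \eqref{bal},
\[
M(y,t)\le(1+Cht^{q-p})M(y',t).
\]
Since $M(y,\theta t)\le\theta M(y,t)$, it suffices that $ht^{q-p}$ be bounded in
the relevant range. In range (i), $t\le h^{-N/(p\beta)}$. In range (ii),
$t\le h^{-1/\beta}$. In range (iii), with $B(t)=t^p$, we have
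$\Theta(t)\le Ct^{q/p}$ for $t\ge1$, and so
$t\le Ch^{-\sum_i(q/p)^{n-i}/\alpha_i}$. These bounds give the three conditions.
\end{proof}

We turn to (b), and first construct the coefficient. For an integer $J\ge1$ and
an odd integer $L>16J$, let
\[
\Sigma=\Big\{\sum_{l\ge1}k_lL^{-l}:\ k_l\in\{-J,\dots,J\}^{N-1}\Big\}
\subset\Big[-\frac1{16},\frac1{16}\Big]^{N-1},
\]
and $\gamma=(N-1)\log(2J+1)/\log L$. The possible values of $\gamma$ are dense in
$(0,N-1)$, so we can fix $J$ and $L$ with
\begin{equation}\label{gamma}
p<N-\gamma<q-\beta .
\end{equation}
Let $\mu$ be the probability measure on $\Sigma$ given by independent uniform
digits. Let $d$ be the distance from $\Sigma+\Z^{N-1}$ in the maximum norm
$|\cdot|_\infty$, so that $d\le\frac12$. The set $\Sigma$ is covered by
$L^{k\gamma}$ cubes of side $L^{-k}/8$ and mass $L^{-k\gamma}$, centred at
distinct points of $L^{-k}\Z^{N-1}$. Also $L\Sigma\subset\Sigma+\Z^{N-1}$. Hence,
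for $x\in\R^{N-1}$, $t>0$ and $k\in\mathbb N$,
\begin{equation}\label{cantor}
\begin{gathered}
\mu(\{|\cdot-x|_\infty\le t\})\le Ct^\gamma,\qquad
|\{d<t\}\cap[0,1]^{N-1}|\le Ct^{N-1-\gamma},\\
d(L^kx)\le L^kd(x).
\end{gathered}
\end{equation}

From now on $z$ denotes a point of $\R^N$. Let $s_j(z)=\dist(z^j,\frac12+\Z)$, and
let $d_j(z)$ be the value of $d$ at the point obtained by deleting $z^j$. Define
\begin{equation}\label{coef}
\omega=\min\{1,(16s_1-d_1)_+,\dots,(16s_N-d_N)_+\},\qquad
a(y)=\sum_{i=1}^n\omega(y_i)^{\alpha_i}.
\end{equation}
The function $\omega$ is Lipschitz and periodic, and is invariant under
reflections and permutations of the coordinates. It equals $1$ on
$Q=[-\frac14,\frac14]^N$. So $a$ is symmetric and satisfies \eqref{dp}. The stiff
regions $\{\omega>0\}$ of two adjacent cells touch only along a copy of $\Sigma$.
Put
\[
A_{n+1}=0,\qquad A_i(z)=\omega(z)^{\alpha_i}+A_{i+1}(z/\eps),\qquad
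\kappa_i=\beta\sum_{l<i}\frac1{\alpha_l}.
\]
Then $a(y_\eps(x))=A_1(x/\eps)$, $\kappa_1=0$ and $\kappa_{n+1}=1$.

For an edge $\sE=\{k,k+e_j\}$ of $\Z^N$, let $T_\sE$ be the union of the two
closed unit cubes centred at its ends. Let $T'_\sE$ be the part of $T_\sE$ within
distance $\frac14$ of their common face. Let $\Delta_\sE u$ be the mean of $u$ on
$k+e_j+Q$ minus its mean on $k+Q$. For an edge of a lattice $\eta\Z^N$, the same
symbols denote the objects dilated by $\eta$.

If $1/\eps$ is even, the faces of the cells of each scale pass through the
centres of the cells of the next scale, which then join the stiff regions. The
next lemma quantifies this.

\begin{lemma}\label{even}
Let $1/\eps\ge16$ be an even integer. Let either $2\le i\le n$ and $0<h\le1$, or
$i=1$ and $h=0$, with the convention $0^0=1$. For every edge $\sE$ of $\Z^N$ and
every $u\in W^{1,1}_{\rm loc}(\R^N)$,
\begin{equation}\label{edge}
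h^{\kappa_i}|\Delta_\sE u|^q\le C\int_{T_\sE}(h\mathbf 1_{T'_\sE}+A_i)|Du|^q\,dz,
\end{equation}
where $C$ is independent of $\eps$, $h$, $\sE$ and $u$.
\end{lemma}

\begin{proof}
We use downward induction on $i$, and treat the initial case $i=n$ together with
the inductive step. We may take $\sE=\{0,e_N\}$, and we write $z=(z',z^N)$. If
$i<n$, let $\eta=\eps$. If $i=n$, then $h>0$ because $n\ge2$, and we choose $\eta$
with $1/\eta\ge16$ even and $\eta^{\alpha_n}\le h$. No constant below depends on
$\eta$.

\emph{Step 1: a random path.} Since $1/\eta$ is even, the nodes of $\eta\Z^N$ are
the points $(\eta k,\frac12+\eta l)$ with $k\in\Z^{N-1}$ and $l\in\Z$. We call $l$
the level. Choose independently a point $x_0$ with law $\mu$, a vector $\vartheta$
uniform in $[-\frac18,\frac18]^{N-1}$, and $l_*$ uniform among the integers in
$[\frac3{8\eta},\frac1{2\eta}]$. Let $k(l)$ be obtained by rounding each
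coordinate of $x_0/\eta+l\vartheta$ to the nearest integer, ties being rounded up.

The path starts at $(\eta k(0),\frac12)$. In stage $l$, for $0\le l<l_*$, it climbs
from level $l$ to level $l+1$, and then moves from $k(l)$ to $k(l+1)$ one
coordinate at a time. We complete the path by its mirror image in
$\{z^N=\frac12\}$. Each stage then has at most $2N$ edges.

Let $\pi_\se$ be the probability that an edge $\se$ of $\eta\Z^N$ is used. We
consider only edges with $\pi_\se>0$. Such an edge determines its stage $l$, and
we put $\tau_\se=\eta(l+1)\le\frac12$. If $\se$ is used, then
\begin{equation}\label{near}
|z'-x_0-\eta l\vartheta|_\infty\le\tfrac98\eta\qquad\text{for all }z\in T_\se .
\end{equation}
This confines $x_0$ to a cube of side $C\tau_\se$. For given $x_0$ and $l\ge1$, it
confines $\vartheta$ to a cube of side $C/l$. By \eqref{cantor},
\begin{equation}\label{prob}
\pi_\se\le C\tau_\se^\gamma(\eta/\tau_\se)^{N-1},\qquad
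\sum_{\se\text{ of stage }l}\pi_\se\le2N .
\end{equation}
By \eqref{near}, all the sets $T_\se$ lie in the column
$Z=[-\frac14,\frac14]^{N-1}\times[-\frac14,\frac54]\subset T_\sE$.

The translates of $\eta Q$ centred at the two ends of the path lie in $Q$ and in
$e_N+Q$ respectively. A given node is an end with probability at most $C\eta^N$,
since this fixes $l_*$ and, for given $x_0$, confines $\vartheta$ to a cube of side
$C\eta$. Therefore the expected distance between the mean of $u$ at the lower end
and the mean $u_Q$ of $u$ on $Q$ is at most
$C\int_Q|u-u_Q|\le C\|Du\|_{L^q(Q)}$. The same holds at the upper end. Summing
differences along the path and taking expectations, we get
\begin{equation}\label{path}
|\Delta_\sE u|\le\sum_\se\pi_\se|\Delta_\se u|+C\|Du\|_{L^q(Q\cup(e_N+Q))}.
\end{equation}

\emph{Step 2: the energy of one edge.} Put
$\mathfrak a=h\mathbf 1_{T'_\sE}+\omega^{\alpha_i}$ and
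$h_\se=\max\{h,\tau_\se^{\alpha_i}\}\in(0,1]$. On $Z$ we have
$\omega=\min\{1,(16s_N-d_N)_+\}$. Also $\mathfrak a\ge h$ on $Z$, because
$\omega=1$ on $Z\setminus T'_\sE$.

For an edge of stage $l$, \eqref{near} gives $d_N\le\eta(l+9)/8$ on $T_\se$.
Moreover $s_N\ge\eta(l+\frac14)$ on $T'_\se$, and $s_N\ge\eta(l-\frac12)$ on
$T_\se$. It follows that $\omega\ge\tau_\se$ on $T'_\se$, and on all of $T_\se$ if
$l\ge1$. In particular $\mathfrak a\ge h_\se$ on $T'_\se$. We claim that
\begin{equation}\label{fine}
h_\se^{\kappa_{i+1}}\eta^{N-q}|\Delta_\se u|^q\le
C\int_{T_\se}(h\mathbf 1_{T'_\sE}+A_i)|Du|^q\,dz .
\end{equation}
For $i<n$ this follows from the induction hypothesis, rescaled and with $h_\se$ in
place of $h$, because
\[
h_\se\mathbf 1_{T'_\se}+A_{i+1}(\cdot/\eps)\le\mathfrak a+A_{i+1}(\cdot/\eps)
=h\mathbf 1_{T'_\sE}+A_i .
\]
For $i=n$, the choice of $\eta$ gives $h_\se=h$ in stage $0$. So
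$\mathfrak a\ge h_\se$ on all of $T_\se$, in every stage. As $\kappa_{n+1}=1$,
\eqref{fine} is then Poincar\'e's inequality.

\emph{Step 3: summation.} Since $\kappa_{i+1}=\kappa_i+\beta/\alpha_i$, we have
$h_\se^{\kappa_{i+1}}\ge h^{\kappa_i}\tau_\se^\beta$. The sets $T_\se$ have bounded
overlap. By H\"older's inequality and \eqref{fine},
\[
h^{\kappa_i}\Big(\sum_\se\pi_\se|\Delta_\se u|\Big)^q\le
CS^{q-1}\int_{T_\sE}(h\mathbf 1_{T'_\sE}+A_i)|Du|^q\,dz,
\]
where, by \eqref{prob},
\begin{align*}
S=\sum_\se\pi_\se\big(\pi_\se\tau_\se^{-\beta}\eta^{q-N}\big)^{\frac1{q-1}}
&\le C\sum_{0\le l<1/(2\eta)}\eta\,\big(\eta(l+1)\big)^{-\frac{N-1-\gamma+\beta}{q-1}}\\
&\le C\int_0^1\tau^{-\frac{N-1-\gamma+\beta}{q-1}}\,d\tau .
\end{align*}
The integral is finite by the second inequality in \eqref{gamma}. The last term
of \eqref{path} is controlled because $A_i\ge1\ge h^{\kappa_i}$ on
$Q\cup(e_N+Q)$. This proves \eqref{edge}.
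\end{proof}

If $1/\eps$ is a power of $L$, the contact sets of successive scales are aligned,
and a function may jump across all of them. Let $[t]$ denote the integer nearest
to $t$, and let $H_j=\{d_j<16s_j\}$. Then $\{\omega>0\}=\bigcap_jH_j$, and $[z^j]$
is locally constant on the open set $H_j$.

\begin{lemma}\label{odd}
Let $1/\eps$ be a positive power of $L$. For $1\le i\le n$ there is
$\chi^i=(\chi^i_1,\dots,\chi^i_N)\in W^{1,p}_{\rm loc}(\R^N;\R^N)$ such that, almost
everywhere,
\begin{itemize}
\item[\rm(1)] $\chi^i(z)-z$ is periodic, and $\chi^i_j(z)\in[k,k+1]$ if
$z^j\in[k,k+1]$, $k\in\Z$;
\item[\rm(2)] $\chi^i_j(z)=[z^j]$ on $H_j$;
\item[\rm(3)] $D\chi^i=0$ on $\{A_i>0\}$.
\end{itemize}
Moreover $\|D\chi^i\|_{L^p(Y)}\le C$, with $C$ independent of $\eps$.
\end{lemma}

\begin{proof}
Put $\delta_j=\max\{d_j,s_j\}$. By \eqref{cantor}, the set $\{\delta_j<t\}$ has
measure at most $Ct^{N-\gamma}$ in $Y$. So $1/\delta_j\in L^p(Y)$, by the first
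inequality in \eqref{gamma}. Where $\delta_j>0$, define
\[
U_j(z)=k+\frac12+\frac{25\,(z^j-k-\frac12)}{\max\{d_j(z),50s_j(z)\}}
\qquad\text{for }z^j\in[k,k+1],\ k\in\Z .
\]
Then $U_j=[z^j]$ where $d_j\le50s_j$. Outside the closed
$\mathcal H^{N-1}$-null set $\{\delta_j=0\}$, the function $U_j$ is locally
Lipschitz, with $|DU_j|\le C/\delta_j$. Hence $U_j\in W^{1,p}_{\rm loc}$, and
$\chi^n=U=(U_1,\dots,U_N)$ has all the required properties.

Let $\widetilde U$ be the Lipschitz map which equals $U$ on $\eps\Z^N$ and is
affine in each coordinate on each cube $R=\eps(k+[0,1]^N)$, $k\in\Z^N$. It is well
defined: since $1/\eps$ is odd, the hyperplanes $\{s_j=0\}$ bisect the cubes that
they meet, and $s_j\ge\eps/2$ at all nodes. We have
\begin{equation}\label{interp}
\sup_R|D\widetilde U_j|\le C/\max_R\delta_j .
\end{equation}
If $\min_R\delta_j\ge\eps$, this follows from $|DU_j|\le C/\delta_j$ and
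$\max_R\delta_j\le2\min_R\delta_j$. Otherwise $\max_R\delta_j\le2\eps$, and it
follows because the values of $U_j$ at the vertices of $R$ differ by at most $1$.

Given $\chi^{i+1}$, set
\[
\chi^i(z)=\widetilde U\big(\eps\chi^{i+1}(z/\eps)\big).
\]
By (1) for $\chi^{i+1}$, the inner map sends each cube $R$ into itself. This gives
(1) for $\chi^i$. With \eqref{interp} and the chain rule it also gives
\[
\int_R|D\chi^i|^p\le C\|D\chi^{i+1}\|_{L^p(Y)}^p\sum_j\int_R\delta_j^{-p},
\]
and the $L^p$ bound follows by summing over $R\subset[0,1]^N$.

To prove (2), let $z\in H_j$ be interior to a cube $R$. Every vertex $z_0$ of $R$
satisfies
\[
d_j(z_0)\le16\big(s_j(z_0)+\eps\big)+\eps\le50s_j(z_0),
\]
so $U_j(z_0)=[z_0^j]$. If $R$ does not meet $\{s_j=0\}$, then
$\widetilde U_j=[z^j]$ on all of $R$. Otherwise $s_j(z)<\eps/2$, and so
$s_j(z/\eps)=s_j(z)/\eps$. By \eqref{cantor}, $d_j(z/\eps)\le d_j(z)/\eps$. Thus
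$z/\eps\in H_j$. By (2) for $\chi^{i+1}$, for almost every such $z$ the point
$\eps\chi^{i+1}(z/\eps)$ lies on the face of $R$ which is orthogonal to $e_j$ and
nearest to $z$. On that face $\widetilde U_j=[z^j]$. This proves (2).

Finally, $D\chi^i=0$ on $\{\omega>0\}$ by (2), and on $\{A_{i+1}(\cdot/\eps)>0\}$
by the chain rule. This is (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}{\rm(b)}]
Take $a$ as in \eqref{coef}. First let $1/\eps\ge16$ be even. Let $u\in\X$, and
extend it by $\xi\cdot x$ outside $\Omega$. Choose $j$ with
$|\xi^j|\ge|\xi|/\sqrt N$. Let $\mathcal E$ be the set of edges $\se$ of
$\eps\Z^N$, parallel to $e_j$, such that $T_\se$ meets $\Omega$. Then
$\eps^N\#\mathcal E\ge|\Omega|$. The numbers $\Delta_\se(u-\xi\cdot x)$,
$\se\in\mathcal E$, have a telescoping sum equal to zero. So the average of
$\Delta_\se u$ over $\mathcal E$ is $\eps\xi^j$. By Jensen's inequality and
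Lemma~\ref{even}, rescaled and with $i=1$,
\[
|\Omega||\xi^j|^q\le\eps^{N-q}\sum_{\se\in\mathcal E}|\Delta_\se u|^q
\le C\sum_{\se\in\mathcal E}\int_{T_\se}A_1(x/\eps)|Du|^q\,dx
\le CF_\eps(u)+o(1).
\]
The term $o(1)$ comes from a layer of width $C\eps$ outside $\Omega$, where
$Du=\xi$, and does not depend on $u$. This is the first inequality in \eqref{two}.

Now let $\eps=L^{-k}$ and $v(x)=\eps\,\xi\cdot\chi^1(x/\eps)-\xi\cdot x$. By
Lemma~\ref{odd}, $|v|\le\sqrt N\eps|\xi|$, and $\xi+Dv=0$ a.e.\ where
$a(y_\eps(x))>0$. Hence
\[
F_\eps(\xi\cdot x+v)=\int_\Omega|\xi+Dv|^p\,dx\le C(|\Omega|+o(1))|\xi|^p .
\]
Replace $v$ by $\max\{-\psi,\min\{\psi,v\}\}\in W_0^{1,1}(\Omega)$, where
$\psi=\dist(\cdot,\partial\Omega)$. This changes $v$ only within distance
$\sqrt N\eps|\xi|$ of $\partial\Omega$. Where $v$ is changed, the new gradient has
norm at most $1$. So the energy increases by at most $o(1)$, and the second
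inequality in \eqref{two} follows.

Since $q>p$, the values $I_\eps$ have no limit when $|\xi|$ is large. The
functionals $F_\eps$ are equi-coercive on $\X$ in the $L^1$ topology, so their
$\Gamma$-convergence would imply the convergence of $I_\eps$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{approx}]
We may assume $\int_\Omega G(Du)<\infty$. Let $w=u-\phi$, extended by zero, and fix
$t\in(0,1)$. Let $w^K$ be the componentwise truncation of $w$ at $\pm K$. Then
$Dw^K=P_KDw$, where $P_K(x)$ is diagonal with entries in $\{0,1\}$. The field
$D\phi+tDw^K$ differs from $tP_KDu$ by a field which is bounded uniformly in $K$.
By convexity and the hypothesis on $G$,
\[
G(D\phi+tDw^K)\le G(P_KDu)+C_t\le C_t'(1+G(Du)).
\]
By dominated convergence,
\[
\lim_{K\to\infty}\int_\Omega G(D\phi+tDw^K)=\int_\Omega G(D\phi+tDw)
\le t\int_\Omega G(Du)+(1-t)\int_\Omega G(D\phi).
\]
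Since $t$ may be taken close to $1$, it suffices to approximate $\phi+tw^K$, in
$L^1$ and in energy, for fixed $t$ and $K$.

Choose finitely many nonnegative $\varphi_j\in C_c^\infty(\R^N)$ whose sum is $1$
near $\overline\Omega$, each supported in $\Omega$ or in a Lipschitz chart of
$\partial\Omega$. Choose smooth, compactly supported probability densities
$\rho^j$ such that $\rho^j_s*(\varphi_jw^K)\in C_c^\infty(\Omega;\R^m)$ for small
$s$. In a boundary chart it is enough that $\rho^j$ be supported in a narrow open
cone pointing into $\Omega$. Then $w_s=\sum_j\rho^j_s*(\varphi_jw^K)$ tends to
$w^K$ in $W^{1,1}$.

Put $\Xi=\mathbf 1_\Omega P_KDu$. Since $w^K$ and $D\phi$ are bounded, we have in
$\Omega$
\[
D\phi+tDw_s=t\sum_j\rho^j_s*(\varphi_j\Xi)+b_s,
\]
with $b_s$ bounded uniformly in $s$. The total weight $t\sum_j\rho^j_s*\varphi_j$
tends to $t$ uniformly on $\Omega$, so it is at most $(1+t)/2$ for small $s$.
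Jensen's inequality, with the remaining weight assigned to $b_s$, gives
\[
G(D\phi+tDw_s)\le\sum_j\rho^j_s*\big(\varphi_jG(\Xi)\big)+C_{t,K}.
\]
The right-hand side converges in $L^1(\Omega)$. By Vitali's theorem,
$\int_\Omega G(D\phi+tDw_s)\to\int_\Omega G(D\phi+tDw^K)$ as $s\to0$.
\end{proof}

\end{document}
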